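\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,booktabs,hyperref}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Identifiable Diagonal Gaussian Mixtures]
{Diagonal Gaussian Mixture Models and the Largest Identifiable Number of Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many components a generic diagonal Gaussian mixture in $\re^d$ can have if it is to be identified from its moments of order at most $m$. Let $N$ be the number of these moments and $D$ the number of them with a repeated label. For all but finitely many pairs $(d,m)$ with $m\ge 3$, the answer is exactly $\lfloor\min\{N/(2d+1),D/d\}\rfloor$, except that it is $\binom{d+1}{2}+2$ when $m=4$. Below this number the moments determine the mixture uniquely, at this number they leave finitely many choices, and above it they leave a continuum. For fixed $m$ the threshold grows like $d^{m-2}/(m-2)!$. Incomplete tensor decompositions were known to reach the order $d^{\lfloor (m-1)/2\rfloor}$, while counting parameters predicts $d^{m-1}$. The parameter count becomes correct when $d$ drops below about $m^2/\ln 2$.
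\end{abstract}

\maketitle

\section{Introduction}

A diagonal Gaussian mixture in $\re^d$ with $r$ components is a distribution
\[
\sum_{i=1}^r\omega_i\,\mathcal N(\mu_i,\Sigma_i),\qquad
\Sigma_i=\mathrm{diag}(\sigma_{i1}^2,\ldots,\sigma_{id}^2),
\]
with positive weights $\omega_i$ that sum to one. Write $M_k$ for its moment tensor of order $k$. The method of moments tries to find the parameters from $M_0,\ldots,M_m$. High order moments are expensive to estimate, so one wants to know how many components a given order $m$ can support.

The entries of $M_m$ with distinct labels do not involve the variances. Guo, Nie and Yang \cite{GNY24} decompose this incomplete tensor to find the means, and then solve linear systems for the variances. They compute the largest $r$ that their algorithm can handle. For fixed $m$ it has order $d^{\lfloor (m-1)/2\rfloor}$. In this paper we find the largest $r$ that \emph{any} method can handle.

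Denote
\begin{equation}\label{eq:counts}
N_k=\binom{d+k}{k},\quad S_k=\sum_{j=0}^k\binom dj,\qquad N=N_m,\quad S=S_m,\quad D=N-S .
\end{equation}
Up to symmetry, $M_0,\ldots,M_m$ have $N$ entries. Of these, $S$ have distinct labels and $D$ have a repeated label. Each component has $2d+1$ parameters, so identifiability requires $r(2d+1)\le N$. Only $D$ entries depend on the $rd$ variances, so it also requires $rd\le D$. Hence $r$ is at most
\begin{equation}\label{eq:rbar}
\bar r=\Big\lfloor\min\Big\{\frac{N}{2d+1},\ \frac Dd\Big\}\Big\rfloor .
\end{equation}
We prove that, apart from one more obstruction in order four and finitely many pairs $(d,m)$, these two counts are the only obstructions. This is an analogue for diagonal Gaussian mixtures of the Alexander--Hirschowitz theorem \cite{AH95}, which treats mixtures of point masses.

\subsection*{Related Work}
Moment algorithms for spherical and diagonal mixtures appear in \cite{HK13,BCMV14,GNY22,GNY24}. The guarantees in \cite{BCMV14,GNY24} have order $d^{\lfloor(m-1)/2\rfloor}$. Lindberg, Am\'endola and Rodriguez \cite{LAR21} use moments whose order grows linearly with $r$.

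The geometry of Gaussian moments was introduced in \cite{AFS16}. Am\'endola, Ranestad and Sturmfels \cite{ARS18} proved that the parameter count is correct for $d=1$, and found failures in low orders for full covariances. Mixtures with a common covariance are studied in \cite{AAR21}. For generic full covariances, Taveira Blomenhofer \cite{TB23} treated order six, and Taveira Blomenhofer and Casarotti \cite{TBC23} showed that the parameter count is asymptotically correct in every order $m\ge5$. These results do not apply to diagonal covariances, which form a set of measure zero. Alexandr, Kileel and Sturmfels \cite{AKS23} studied mixtures of products with arbitrary marginals. A counting obstruction like $rd\le D$ occurs in their setting too.

Several of our tools have a history. The stationarity argument of Lemma~\ref{lem:stat} comes from \AA dlandsvik \cite{Ad87} and from \cite{TBC23}; we extend it to two families and keep track of the invariant subspace that it produces. Removing faces from a set of monomials follows Draisma \cite{Dr08} and Dumnicki \cite{Du07}. Partial derivative conditions are studied in \cite{BO11}. Letting points collide is a standard device in interpolation theory; see \cite{Ga19}.

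\subsection*{Contributions}
Let $r^*=r^*(d,m)$ be the largest $r$ for which the moments up to order $m$ determine a generic diagonal mixture up to finitely many choices. Our main result, Theorem~\ref{thm:main}, states that
\[
r^*=\bar r\quad(m\ne4),\qquad r^*=\binom{d+1}2+2\quad (m=4),
\]
whenever $m\ge3$ and either $d\ge 2m^2$ or $N\ge(4d+4)^9$. These conditions miss only finitely many pairs. For every pair we have $\bar r-2d-1\le r^*\le\bar r$, and the mixture is unique when $r<r^*$. For example, with $d=40$ and $m=5$ the threshold is $11541$, while the bound in \cite{GNY24} is $171$.

For fixed $m$ we get $r^*\sim d^{m-2}/(m-2)!$. So in every order $m\ge 3$ the parameter count overestimates $r^*$ by a factor proportional to $d$. For $m\ge5$ the count for full covariances is about $2d^{m-2}/m!$ \cite{TBC23}. Thus the diagonal assumption, which removes almost all parameters, gains only the constant factor $\binom m2$. Our results are about identifiability, and we do not claim a fast algorithm in this range.

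The work lies in obtaining the exact value. We degenerate the algebra of moments so that means and variances become independent variables. This reduces the variances to an interpolation problem for gradients, which we solve completely for $d\ge6$. When the total parameter count is tight, we let groups of four components collide. Each group leaves one tangent direction that can be chosen freely, and these free directions remove the error of the stationarity argument.

Section~\ref{sc:pre} reduces identifiability to a rank condition. Section~\ref{sc:bounds} gives bounds for all $(d,m)$. Section~\ref{sc:var} treats the variances, and Section~\ref{sc:coll} treats the collisions. Section~\ref{sc:main} proves the main theorem.

\section{Preliminary}\label{sc:pre}

\subsection*{Notation}
Throughout, $m\ge3$ and $[r]=\{1,\ldots,r\}$. Vector spaces are complex, $\langle\cdot\rangle$ denotes the linear span, and $e_i$ is the $i$th unit vector. Subspaces are \emph{independent} if their sum is direct. A linear map has \emph{maximal rank} if it is injective or surjective. A property is \emph{generic} if it holds outside a proper algebraic subset. We often use semicontinuity: the generic rank of a family of matrices is at least the rank of any member, and of any limit of members after row operations.

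Let $R=\bC[t_1,\ldots,t_d]/(t_1,\ldots,t_d)^{m+1}$, which has dimension $N$. Put
\[
Q=\langle t_1^2,\ldots,t_d^2\rangle,\qquad L=\langle 1,t_1,\ldots,t_d\rangle\oplus Q .
\]
The ideal $RQ$ has dimension $D$. For $\theta=(\mu,s)\in\bC^{2d}$ let
\[
f_\theta=\exp\Big(\sum_{j=1}^d \mu_jt_j+\tfrac12s_jt_j^2\Big)\in R .
\]
These elements form a group under multiplication, and they span $R$. The element $f_\theta$ is the truncated moment generating function of $\mathcal N(\mu,\mathrm{diag}(s))$. Hence knowing $M_0,\ldots,M_m$ is the same as knowing
\[
\Phi_r(\omega,\theta_1,\ldots,\theta_r)=\omega_1f_1+\cdots+\omega_rf_r,\qquad f_i=f_{\theta_i}.
\]
If all $\omega_i\neq0$, the differential of $\Phi_r$ has image $f_1L+\cdots+f_rL$. We define $r^*$ as the largest $r$ such that $f_1L,\ldots,f_rL$ are independent for generic $\theta_i$. Lemma~\ref{lem:meaning} shows that this agrees with the introduction.

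We use three known results. The first is the part of the Alexander--Hirschowitz theorem that has no exceptional cases.

\begin{theorem}[\cite{AH95}]\label{thm:AH}
Let $d\ge6$ and $k\ge3$. For generic $s_1,\ldots,s_r\in\bC^d$, the map $h\mapsto(\nabla h(s_i))_{i\in[r]}$ has maximal rank on the space of forms of degree $k$ in $d$ variables.
\end{theorem}

\begin{theorem}[\cite{MM24}]\label{thm:MM}
Let $X\subset\mathbb P^{N-1}$ be an irreducible variety that lies in no hyperplane and whose Gauss map is generically finite. Suppose that the tangent spaces of the cone over $X$ at $r+1$ generic points are independent. Then a generic point of the $r$th secant variety lies in the span of a unique set of $r$ points of $X$.
\end{theorem}

\begin{theorem}[\cite{Ra42}]\label{thm:Rado}
Let $U_1,\ldots,U_\ell$ be subspaces such that $\dim\sum_{i\in T}U_i\ge|T|$ for all $T\subset[\ell]$. Then there are linearly independent vectors $u_i\in U_i$, $i\in[\ell]$.
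\end{theorem}

\begin{lemma}\label{lem:meaning}
Take a generic real diagonal Gaussian mixture with $r$ components. Consider all parameters of diagonal mixtures with $r$ components that have the same moments up to order $m$.
\begin{itemize}
\item[(i)] If $r<r^*$, they are unique up to the order of the components.
\item[(ii)] If $r=r^*$, there are finitely many of them.
\item[(iii)] If $r>r^*$, they contain a real manifold of positive dimension.
\end{itemize}
\end{lemma}

\begin{proof}
The map $\Phi_r$ is linear in $\omega$, and its constant term is $\sum_i\omega_i$. So the condition $\sum_i\omega_i=1$ does not affect genericity, and it is preserved along fibers. Real parameters with positive weights and variances are Zariski dense.

If $r\le r^*$, the differential is generically injective, so the generic fiber is finite. If $r>r^*$, the differential has constant rank and a nonzero kernel near a generic real point. The constant rank theorem then gives (iii).

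For (i), let $X\subset\mathbb P(R)$ be the closure of the set of points $[f_\theta]$. Its Gauss map sends $\theta$ to $f_\theta L$, and we claim that this is injective. Otherwise $e^pL=L$ for some nonzero $p\in L$ without constant term. Taking the logarithm of this unipotent operator gives $pL\subset L$. But $pt_1^2$ has a cubic term if $p$ has a linear term, and $pt_1$ has a cubic term otherwise. This proves the claim. Since $\theta\mapsto[f_\theta]$ is injective and the $f_i$ are linearly independent, Theorem~\ref{thm:MM} gives (i).
\end{proof}

\section{Bounds for All Dimensions and Orders}\label{sc:bounds}

We begin with the obstructions. Note that $S_2+1=\binom{d+1}2+2$.

\begin{lemma}\label{lem:upper}
We have $r^*\le\bar r$. If $m=4$, then also $r^*\le S_2+1$.
\end{lemma}

\begin{proof}
The spaces $f_iL$ lie in $R$, and their subspaces $f_iQ$ lie in $RQ$. This gives $r^*\le\bar r$.

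Let $m=4$ and $r\ge S_2+2$. The quotient of $R$ by $Q$ and by all terms of degree at least three has dimension $S_2$. So there are linearly independent $c,c'\in\bC^r$ and $q,q'\in Q$ with $\sum c_if_i\equiv q$ and $\sum c_i'f_i\equiv q'$ modulo terms of degree at least three. If $q=0$, then $\sum c_it_1^2f_i=0$. If $q\ne0$, then
\[
\sum_i(c_i'q-c_iq')f_i=qq'-q'q=0,
\]
and the coefficients are not all zero because $c'$ is not a multiple of $c$. In both cases the spaces $f_iL$ are dependent.
\end{proof}

The next lemma says that, after a few more subspaces are added, all dependence among generic subspaces takes place inside one invariant subspace.

\begin{lemma}\label{lem:stat}
Let a group $\Gamma$ act linearly on a finite dimensional space $V$. For $k=1,2$, let $\cX_k$ be an irreducible $\Gamma$-stable variety of $n_k$-dimensional subspaces of $V$, and let $a_k\ge1$. There are an integer $0\le h\le n_1+n_2$ and a $\Gamma$-stable subspace $W$ with the following property. If $(U_i)$ consists of $b_k=a_k+h$ generic members of $\cX_k$ for $k=1,2$, then
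\begin{itemize}
\item[(i)] $W=\sum_i(U_i\cap W)$;
\item[(ii)] the images of the $U_i$ in $V/W$ are independent.
\end{itemize}
Consequently, if $\kappa_k=\dim(U\cap W)$ for generic $U\in\cX_k$, then
\begin{equation}\label{eq:stat}
\dim\sum_iU_i=\dim W+b_1(n_1-\kappa_1)+b_2(n_2-\kappa_2).
\end{equation}
In particular, the $U_i$ are independent if $\dim W\ge b_1\kappa_1+b_2\kappa_2$.
\end{lemma}

The case of a single family is included by taking $n_2=0$.

\begin{proof}
For $h\ge0$, take $a_k+h$ generic members of each family, and put $K_i=U_i\cap\sum_{l\ne i}U_l$. Let $\kappa_k(h)$ be the dimension of $K_i$ when $U_i$ comes from $\cX_k$. This number is nondecreasing in $h$ and at most $n_k$. So for some $h\le n_1+n_2$ we have $\kappa_k(h)=\kappa_k(h+1)$ for both $k$. Fix this $h$.

Adding one generic member of either family does not change $K_i$. Therefore replacing some $U_l$, $l\ne i$, by a new generic member $U_l'$ does not change $K_i$ either: both spaces equal the one obtained when $U_l$ and $U_l'$ are both present. Thus $K_i=K(U_i)$ for a rational map $K$ on each family, and $K$ commutes with $\Gamma$. Let $W$ be the span of all values of $K$ on the two families. It is $\Gamma$-stable.

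If $\sum_lu_l=0$ with $u_l\in U_l$, then $u_l\in K(U_l)$ for every $l$. Hence $K(U_i)\subset\sum_{l\ne i}K(U_l)$. Letting $U_i$ vary with the other members fixed, once for each family, we get $W=\sum_lK(U_l)$. This proves (i). If $\sum_lu_l\in W$, then $\sum_l(u_l-u_l')=0$ for some $u_l'\in K(U_l)$, so every $u_l$ lies in $K(U_l)\subset W$. This proves (ii), and \eqref{eq:stat} follows.
\end{proof}

We apply the lemma to parametrized families by passing to their Zariski closures.

\begin{theorem}\label{thm:all}
For all $d\ge1$ and $m\ge3$, we have $\bar r-2d-1\le r^*\le\bar r$.
\end{theorem}

\begin{proof}
We may assume that $a_1=\bar r-2d-1\ge1$. Apply Lemma~\ref{lem:stat} to the family $f_\theta L$. Let $\Gamma$ be generated by the multiplications by the $f_\theta$ and by the scalings and permutations of the variables. Then $W$ is a symmetric monomial ideal. By (i), it is generated by $W\cap L$. The possible values of $(\kappa_1,\dim W)$ are therefore
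\[
(0,0),\qquad(d,D),\qquad(2d,N-1),\qquad(2d+1,N).
\]
Since $b_1\le\bar r$, we have $\dim W\ge b_1\kappa_1$ in each case. So $r^*\ge b_1\ge a_1$. The upper bound is Lemma~\ref{lem:upper}.
\end{proof}

\section{Separating Means from Variances}\label{sc:var}

Give the variables $z_1,\ldots,z_d$ degree one and the variables $y_1,\ldots,y_d$ degree two. Let $\cA$ be the quotient of $\bC[z,y]$ by all $z_j^2$ and by all monomials of degree greater than $m$. It has a basis of $N$ monomials $z^uy^\beta$, where $u\in\{0,1\}^d$ and $|u|+2|\beta|\le m$. In $\cA$ we put
\[
Z=\langle z_1,\ldots,z_d\rangle,\quad Y=\langle y_1,\ldots,y_d\rangle,\quad L=\bC\oplus Z\oplus Y,\quad \cG=\exp(Z\oplus Y).
\]
Let $\Lambda_k$ be the span of the $z^u$ with $|u|\le k$. The ideal $J=\cA Y$ has dimension $D$, and $\cA/J\cong\Lambda_m$ has dimension $S$.

\begin{lemma}\label{lem:deg}
The generic dimension of $\sum_{i=1}^r f_iL$ in $R$ is at least the dimension of $\sum_{i=1}^rg_iL$ in $\cA$, for any $g_1,\ldots,g_r\in\cG$.
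\end{lemma}

\begin{proof}
Replace the relations $z_j^2=0$ by $z_j^2=\epsilon y_j$. The resulting algebras have the same monomial basis, and their structure constants are polynomials in $\epsilon$. For $\epsilon\ne0$, the substitution $z_j=t_j$, $y_j=t_j^2/\epsilon$ is an isomorphism onto $R$. It identifies the two spaces called $L$ and takes $\exp(Z\oplus Y)$ to the set of all $f_\theta$. Now let $\epsilon\to0$.
\end{proof}

From now on we work in $\cA$. The variance directions at $g\in\cG$ form the space $gY$. We will see that these spaces are dual to gradient conditions on forms of various degrees. Quadratic forms are excluded from Theorem~\ref{thm:AH}, but they behave well in groups of two or three.

\begin{lemma}\label{lem:quad}
Let $d\ge2$ and $\gamma\in\{2,3\}$. Let $A$ be an unknown symmetric $d\times d$ matrix whose entries are linear forms on $\bC^\gamma$. For generic $(a_i,s_i)\in\bC^\gamma\times\bC^d$, the system $A(a_i)s_i=0$, $i\in[r]$, has maximal rank.
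\end{lemma}

\begin{proof}
We choose special vectors $s_i$ and keep the points of $\bC^\gamma$ generic. First take $s_i=e_i$ for $i\in[d]$. Then $A_{ij}$ vanishes at $a_i$ and at $a_j$.

If $\gamma=2$, this makes $A$ diagonal. One more point with $s=e_1+\cdots+e_d$ gives $A=0$. There are $d(d+1)$ unknowns and as many equations, so the rank is maximal for every $r$.

Let $\gamma=3$ and $p=\lfloor d/2\rfloor$. For $i\ne j$ we have $A_{ij}=x_{ij}\ell_{ij}$, where $x_{ij}\in\bC$ and $\ell_{ij}$ is a fixed nonzero linear form vanishing at $a_i$ and $a_j$. For each pair $\{2l-1,2l\}$, $l\in[p]$, add the point $(b_l,e_{2l-1}+e_{2l})$. Consider two different pairs $\{i,i'\}$ and $\{j,j'\}$, with points $b$ and $b'$. We get
\[
(A_{ij}+A_{i'j})(b)=(A_{ij'}+A_{i'j'})(b)=(A_{ij}+A_{ij'})(b')=(A_{i'j}+A_{i'j'})(b')=0 .
\]
These four equations in four unknowns have a nonzero solution only if the nonconstant function $\ell_{ij}\ell_{i'j'}/(\ell_{ij'}\ell_{i'j})$ takes the same value at $b$ and $b'$. So all entries joining different pairs vanish.

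Finally add two points $(c',s')$ and $(c'',s'')$, where
\[
s'=e_1+e_3+\cdots+e_{2p-1},\qquad s''=e_2+e_4+\cdots+e_{2p}
\]
if $d$ is even, and $e_d$ is added to both vectors if $d$ is odd. Write $i=2l-1$ and $j=2l$.

Suppose that $d$ is odd. Among the equations are
\[
(A_{id}+A_{jd})(b_l)=(A_{jd}+A_{ij})(c')=(A_{id}+A_{ij})(c'')=0 .
\]
Their determinant is $\ell_{id}(b_l)\ell_{jd}(c')\ell_{ij}(c'')+\ell_{jd}(b_l)\ell_{ij}(c')\ell_{id}(c'')\ne0$, so $A$ is diagonal. Every index lies in the support of three of our vectors. Hence each diagonal entry vanishes at three generic points, and $A=0$. We used $3(d+1)/2$ points, so the system is square, and we are done.

Suppose that $d$ is even. The equation $A_{ij}(c')=0$ shows that $A$ is diagonal. As before, all $3p+2$ points force $A=0$. Without the last point, the solution space has dimension at most $p$, which equals $3p(2p+1)-2p(3p+1)$. So the first $3p+1$ points give independent equations. Thus the rank is maximal for every $r$.
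\end{proof}

Let $P$ be the set of all $(u,k)$ with $u\in\{0,1\}^d$, $k\ge2$ and $|u|+2k\le m$. For $F\subset P$, define a space of polynomials in $(\mu,s)\in\bC^d\times\bC^d$ by
\[
E(F)=\bigoplus_{(u,k)\in F}\mu^u\,\bC[s]_k ,
\]
where $\bC[s]_k$ is the space of forms of degree $k$. Write $\lambda_F$ for the component of $\lambda$ in $E(F)$. A \emph{full point} $(\mu,s)$ imposes the $d$ conditions $\nabla_s\lambda(\mu,s)=0$. The derivative in $s$ along $v\in\bC^d$ is denoted by $\partial_v$.

\begin{lemma}\label{lem:grad}
Let $d\ge6$ and $m\ge5$. Any number of generic full points impose conditions of maximal rank on $E(P)$.
\end{lemma}

\begin{proof}
\textbf{Step 1: groups.} List $P$ in decreasing order of
\[
\varphi_0(u,k)=-2^dk+\sum_{j}2^{j-1}u_j .
\]
The elements with $k=2$ come first, and the last three of them have $u=e_2,e_1,0$. Divide the list into consecutive groups $G_1,\ldots,G_T$ as follows. The elements with $k=2$ are divided into pairs, except that the last three form a triple if their number is odd. Every other element is a group by itself.

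Generic full points have maximal rank on each $E(G_l)$. For singletons this is Theorem~\ref{thm:AH}. For pairs and the triple it is Lemma~\ref{lem:quad}, because the vector of the monomials $\mu^u$ in the group is generic up to scaling.

\textbf{Step 2: faces.} Put $P_l=G_l\cup\cdots\cup G_T$. There is an integer linear form $\varphi$ whose maximum on $P_l$ is attained exactly on $G_l$. For a singleton take $\varphi_0$, and for the triple take $-k$. For a pair, the elements of $P_l$ with $k=2$ are $0/1$ points, so they are the vertices of a face of the convex hull of $P_l$. The second best vertex for $\varphi_0$ is adjacent to a better one. So the pair is an edge of this face, and $\varphi$ exists. Note that if $l<T$ and $G_l$ is not a pair, then the set $F'$ on which $\varphi$ attains its maximum over $P_{l+1}$ contains $G_{l+1}$.

For $\varphi(u,k)=w\cdot u+w_0k$, the \emph{flow} of $\varphi$ moves $(\mu,s)$ to $(x^{w_1}\mu_1,\ldots,x^{w_d}\mu_d,x^{w_0}s)$. It multiplies the contribution of $(u,k)$ to $\nabla_s\lambda$ by $x^{\varphi(u,k)-w_0}$. Letting $x\to\infty$, we can specialize a full point on $E(P_l)$ to the conditions $\nabla_s\lambda_{G_l}(\mu,s)=0$.

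\textbf{Step 3: induction.} If $G_l$ is a singleton, a \emph{partial point of order} $j<d$ imposes the conditions $\partial_v\lambda_{G_l}(\mu,s)=0$ for $v\in V$. Here $\dim V=j$, $s\notin V$, and $\mu$ has nonzero coordinates. The group $GL_d$ acts on $s$ and is transitive on such pairs $(s,V)$. So in the presence of generic full points, every partial point is as good as a generic one. If $G_l$ is not a singleton, we allow only $j=0$.

Generic full points together with a partial point have maximal rank on $E(G_l)$. Indeed, by Step~1 the gradient at one more generic point has maximal rank on the solution space of the full points. The same then holds for its restriction to a generic $V$.

We prove by downward induction on $l$ that $r$ generic full points and a partial point of order $j$ have maximal rank on $E(P_l)$. If $l=T$ or $j+rd\le\dim E(G_l)$, it suffices to specialize all full points to $G_l$. Otherwise write
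\[
\dim E(G_l)=j+qd+\nu,\qquad 1\le\nu\le d,\quad 0\le q<r .
\]
Specialize $q$ full points to $G_l$. Together with the partial point they cut out $C\oplus E(P_{l+1})$, where $C\subset E(G_l)$ has dimension $\nu$. At a further generic point $(\mu,s)$, the gradient is injective on $C$. Hence
\[
V'=\{v:\ \partial_v\lambda(\mu,s)=0\text{ for all }\lambda\in C\}
\]
has dimension $d-\nu$. By Euler's identity $s\notin V'$, because $(\mu,s)$ is not a common zero of $C$.

Move this point along the flow of $\varphi$ and let $x\to\infty$. The conditions for $v$ in a complement of $V'$ tend, after rescaling, to $\nu$ conditions that force the component in $C$ to vanish. The conditions for $v\in V'$ vanish on $C$ for every $x$, and they tend to $\partial_v\lambda_{F'}(\mu,s)=0$.

If $G_l$ is a pair, then $j=0$ and $\dim E(G_l)=d(d+1)$, so $V'=0$. Otherwise $F'$ contains the singleton $G_{l+1}$. The flow of $\varphi_0$ acts on $E(P_{l+1})$ and keeps generic full points generic, so we may use it to specialize the last conditions to a partial point on $G_{l+1}$. By induction the total rank is at least
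\[
\dim E(G_l)+\min\{\dim E(P_{l+1}),\ d-\nu+(r-q-1)d\}=\min\{\dim E(P_l),\ j+rd\}.
\]
The case $l=1$, $j=0$ is the lemma.
\end{proof}

We can now compute the span of the variance directions. Part (iii) below is needed in Section~\ref{sc:coll}. Put $\Pi=\langle1,z_1,z_2,z_1z_2\rangle$.

\begin{theorem}\label{thm:var}
Let $d\ge6$, and let $g_1,g_2,\ldots\in\cG$ be generic.
\begin{itemize}
\item[(i)] If $m\ne4$, then $\dim\sum_{i=1}^rg_iY=\min\{rd,D\}$.
\item[(ii)] If $m=4$ and $r\le S_2+1$, then $g_1Y,\ldots,g_rY$ are independent.
\item[(iii)] If $m\ge5$, $rd\le D$ and $4\ell\le\min\{r,S_{m-4}\}$, then $\ell$ generic spaces $g_i\Pi Y$ and $r-4\ell$ further generic spaces $g_iY$ are independent.
\end{itemize}
\end{theorem}

\begin{proof}
Let $J_1\cong\Lambda_{m-2}\otimes Y$ be the part of $J$ that is linear in $y$. If $g\in\exp(Z)$, then $gY=\bar g\otimes Y\subset J_1$, where $\bar g$ is the truncation of $g$ to $\Lambda_{m-2}$. These truncations span $\Lambda_{m-2}$. So we can choose $\min\{r,S_{m-2}\}$ of the $g_i$ in $\exp(Z)$ such that their spaces are independent. This proves (i) and (ii) when $r\le S_{m-2}$.

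For larger $r$, these spaces fill $J_1$, and we consider the remaining $g_i$ in $J/J_1$. Regard a functional $\lambda$ on $J/J_1$ as a functional on $\cA$ that vanishes on $\Lambda_m\oplus J_1$. It is determined by the polynomial
\[
\lambda(\mu,s)=\lambda\big(\exp(\mu\cdot z+s\cdot y)\big),
\]
which is an arbitrary element of $E(P)$. The functional annihilates $\exp(\mu\cdot z+s\cdot y)Y$ exactly when $\nabla_s\lambda(\mu,s)=0$. So (i) follows from Lemma~\ref{lem:grad} if $m\ge5$, and from $J=J_1$ if $m=3$. If $m=4$, then $E(P)=\bC[s]_2$, on which one full point imposes $d$ independent conditions. This gives (ii).

For (iii), take the first $\ell$ elements $g_i$ in $\exp\langle z_3,\ldots,z_d\rangle$. There are at least $S_{m-4}/4\ge\ell$ squarefree monomials of degree at most $m-4$ in these variables. So we can make the truncations of these $g_i$ to degree $m-4$ linearly independent. The spaces $g_i\Pi$ then span $4\ell$ dimensions in $\Lambda_{m-2}$. They take the place of the first $4\ell$ vectors $\bar g$ above, and the rest of the proof is unchanged.
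\end{proof}

\begin{theorem}\label{thm:high}
Let $d\ge6$ and $(d+1)(r+d+1)\le S$. If $m\ne4$, the differential of $\Phi_r$ has generic rank
\[
r(d+1)+\min\{rd,D\}.
\]
If $m=4$ and $r\le S_2+1$, it has generic rank $r(2d+1)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:stat} with $a_1=r$ to the images of the spaces $gL$ in $\cA/J$. Let $\Gamma$ be generated by the multiplications by $\exp(Z)$ and by the scalings and permutations of the $z_j$. As in Theorem~\ref{thm:all}, the pair $(\kappa_1,\dim W)$ is $(0,0)$, $(d,S-1)$ or $(d+1,S)$. Since $b_1\le r+d+1$, the images are independent. So $\sum_{i=1}^r g_iL$ has dimension $r(d+1)$ modulo $J$.

Its intersection with $J$ contains $\sum g_iY$. Theorem~\ref{thm:var} and Lemma~\ref{lem:deg} now give the stated ranks as lower bounds. They are upper bounds because $f_iQ\subset RQ$.
\end{proof}

\begin{remark}
Since $R/RQ\cong\cA/J$, the proof shows that in the range of Theorem~\ref{thm:high} the entries with distinct labels determine the weights and means up to finitely many choices. For fixed $m$, this range extends to about $d^{m-1}/m!$ components. If $m\neq4$ and $rd>D$, then within this range the variances move in a family of dimension exactly $rd-D$ without changing any moment up to order $m$.
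\end{remark}

\section{Colliding Components}\label{sc:coll}

Theorem~\ref{thm:high} needs some spare room among the entries with distinct labels. In this section we treat the case in which there is none. Put
\[
n=2d+1,\qquad c=d+1,\qquad r=\bar r ,
\]
and assume throughout the section that
\begin{equation}\label{eq:assume}
d\ge2,\qquad N\ge(4c)^9,\qquad S<c(r+c).
\end{equation}
We have $N_k\le cN_{k-1}$ and $S_k\le cS_{k-1}$. In particular $N\le c^m$, so $m\ge10$. By \eqref{eq:rbar}, either $N-rn<n$ or $D-rd<d$. In the second case $N-rn<d+c^2$ by \eqref{eq:assume}. Hence
\begin{equation}\label{eq:tight}
rd\le D,\qquad rn\le N\le rn+2c^2,\qquad r\ge N/(4c).
\end{equation}

We first describe the collision. Let $L'=\langle z_3,\ldots,z_d\rangle\oplus Y$ and $L''=\bC\oplus L'$. Take generic $\alpha,\beta\in\bC$ and $v,w\in L'$. Then $v^2,vw,w^2$ are linearly independent and $v^3\ne0$, as the example $v=y_1$, $w=y_2$ shows. If $d\ge6$, the same is true modulo $J$, as $v=z_3+z_4+z_5$, $w=z_5+z_6$ shows. Put
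\[
\xi_0=\eta_0=1,\qquad \xi_1=1+\alpha z_1,\qquad \eta_1=1+\beta z_2 .
\]
The four products $\xi_i\eta_j$ form a basis of $\Pi$. Define
\begin{align*}
B^-={}&\Pi L''\oplus\langle v^2\rangle\oplus\xi_1\langle v^2,(w-v)^2\rangle\oplus\eta_1\langle v^2,(w+v)^2\rangle\\
&\oplus\xi_1\eta_1\langle(w-v)^2,(w+v)^2\rangle,\\
B^+={}&B^-\oplus\langle v^3,vw\rangle .
\end{align*}
All monomials that occur here have degree at most six. We have $\dim B^\pm=4n\pm1$. If $d\ge6$, then $B^\pm\cap J=\Pi Y$, which has dimension $4d$.

\begin{lemma}\label{lem:coll}
For every $\tau\in\bC$, the space $B^-\oplus\langle v^3/3+\tau vw\rangle$ is a limit of sums of four spaces $gL$ with $g\in\cG$.
\end{lemma}

\begin{proof}
For $i,j\in\{0,1\}$ let $g_{ij}=\xi_i\eta_je^{p_{ij}}\in\cG$, where
\[
p_{00}=0,\quad p_{10}=\delta v,\quad p_{01}=-\delta v+\delta^2\tau w,\quad p_{11}=\delta w .
\]
Since $z_1\xi_i$ is a nonzero multiple of $\xi_1-\xi_0$, and similarly for $z_2\eta_j$, we have
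\[
g_{ij}L=e^{p_{ij}}\big(\xi_i\eta_jL''+\langle\xi_{1-i}\eta_j,\ \xi_i\eta_{1-j}\rangle\big).
\]
Write $\psi(p)=e^p-1-p$. Collecting the multiples of each $\xi_i\eta_j$, we obtain
\[
\sum_{i,j}g_{ij}L=\sum_{i,j}\xi_i\eta_je^{p_{ij}}\Big(L''+\big\langle\psi(p_{1-i,j}-p_{ij}),\ \psi(p_{i,1-j}-p_{ij})\big\rangle\Big).
\]
Let $\delta\to0$. For $(i,j)\ne(0,0)$, multiply the two values of $\psi$ by $2/\delta^2$. They tend to the two squares listed in $B^-$. For $(i,j)=(0,0)$ we have
\[
2\delta^{-2}\psi(p_{10})\to v^2,\qquad \delta^{-3}\big(\psi(p_{10})-\psi(p_{01})\big)\to v^3/3+\tau vw .
\]
So $4n$ vectors in the sum tend to a basis of the stated space.
\end{proof}

Let $\Gamma$ be generated by the multiplications by elements of $\cG$, the scalings of the $z_j$, and $GL(Y)$. The families $gL$, $gB^-$ and $gB^+$, in which $g,\alpha,\beta,v,w$ vary, are irreducible and $\Gamma$-stable. Apply Lemma~\ref{lem:stat} to the first family and one of the other two. The space $W$ that it produces is a monomial ideal stable under $GL(Y)$. By part (i) of that lemma, $W$ is generated by monomials of degree at most six. Call such an ideal \emph{large} if
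\[
\dim W\ge r\dim(W\cap L)+900c^3 .
\]

\begin{lemma}\label{lem:large}
Such an ideal $W$ is large unless $W=0$, or $W=\cA$, or $W=J$ and $S>N/4$. In the last case $d\ge6$.
\end{lemma}

\begin{proof}
The last statement holds because $S\le2^d$ and $N>128$. By \eqref{eq:assume} and \eqref{eq:tight},
\begin{equation}\label{eq:margin}
\frac{N}{256c^6}\ge900c^3,\qquad \frac{r-1}{d}\ge\frac r{2d}\ge900c^3 .
\end{equation}
A monomial of degree at most six contains at most six of the $z_j$. So it divides at least $N_{m-6}/64\ge N/(64c^6)$ basis monomials of $\cA$. If it contains no $y_j$, it divides at least $S/(64c^6)$ basis monomials of $\Lambda_m$.

Suppose that $W\ne0,\cA$. Then $W\cap L$ equals $Z_T$ or $Z_T\oplus Y$, where $Z_T=\langle z_j:j\in T\rangle$ and $T\subset[d]$. Put $\vartheta=|T|/d$. Consider a set of monomials that is symmetric in the $z_j$ and in which every monomial contains some $z_j$. By averaging over $T$, at least a fraction $\vartheta$ of them contain some $z_j$ with $j\in T$.

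\textbf{Case 1:} $W\cap L=0$. Then $\dim W\ge N/(64c^6)$.

\textbf{Case 2:} $W\cap L=Z_T$ with $T\ne\emptyset$. At least half of the basis monomials contain some $z_j$. To see this, send $1$ to $z_1z_2$, and in any other monomial in $y$ replace one factor $y_j$ by $z_j$; this map is injective. Thus $\dim W\ge\vartheta N/2\ge r|T|+\vartheta r/2$.

\textbf{Case 3:} $W\cap L=Z_T\oplus Y$ with $T\ne\emptyset$. Then
\[
\dim W\ge D+\vartheta(S-1)=(1-\vartheta)D+\vartheta(N-1)\ge r(d+|T|)+\vartheta(r-1).
\]

\textbf{Case 4:} $W\cap L=Y$. If $S\le N/4$, then $\dim W\ge D\ge rd+N/4$. If $S>N/4$ and $W\ne J$, then $W$ has a monomial generator without any $y_j$. Hence $\dim W\ge D+S/(64c^6)\ge rd+N/(256c^6)$.

In each case $W$ is large by \eqref{eq:margin}.
\end{proof}

\begin{theorem}\label{thm:coll}
Under \eqref{eq:assume}, we have $r^*=\bar r$.
\end{theorem}

\begin{proof}
Put $\ell=102c^2$, $a=r-4\ell$ and $H=5n+1\le10c$. Then $a>H$ and $\ell>H$. Take $a$ generic spaces of the form $gL$, and $\ell$ generic pairs $g_iB_i^-\subset g_iB_i^+$. Let $V^\pm$ be the sum of the $a$ spaces $gL$ and the $\ell$ spaces $g_iB_i^\pm$.

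\textbf{Step 1: $\dim V^-=rn-\ell$.} We must show that the summands of $V^-$ are independent. Apply Lemma~\ref{lem:stat} to the families $gL$ and $gB^-$ with $(a_1,a_2)=(a,\ell)$. Here $h\le H$. If $W=0$, independence is immediate. If $W=\cA$, it follows from
\[
b_1n+b_2(4n-1)\le rn-\ell+H^2\le N .
\]
If $W$ is large, it follows from $b_1\le r$ and $b_2\kappa_2\le(\ell+H)\cdot 8c\le900c^3$.

In the remaining case $W=J$, $S>N/4$ and $d\ge6$. The summands are independent modulo $J$ by Lemma~\ref{lem:stat}(ii). Their intersections with $J$ are the spaces $gY$ and $g_i\Pi Y$. These are independent by Theorem~\ref{thm:var}(iii), because $rd\le D$ and $S_{m-4}\ge N/(4c^4)\ge4\ell$. So the summands are independent.

\textbf{Step 2: $V^+=\cA$.} Apply Lemma~\ref{lem:stat} to the families $gL$ and $gB^+$ with $(a_1,a_2)=(a-H,\ell-H)$. Then $b_1\le a$ and $b_2\le\ell$, so it suffices to show that the right side of \eqref{eq:stat} is at least $N$. This is clear if $W=\cA$. If $W=0$, the right side is at least
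\[
(a-H)n+(\ell-H)(4n+1)=rn+\ell-H^2\ge rn+2c^2\ge N .
\]
If $W=J$ and $d\ge6$, it is at least
\[
D+(a-H)c+(\ell-H)(4c+1)\ge D+rc+\ell-H^2\ge D+S=N .
\]
If $W$ is large, it is at least
\[
b_1n+900c^3\ge rn-(4\ell+H)n+900c^3\ge rn+2c^2\ge N .
\]

\textbf{Step 3: choosing the free directions.} Let $U_i$ be the image of $g_i\langle v_i^3,v_iw_i\rangle$ in $\cA/V^-$. Since the parameters are generic, $\dim\sum_{i\in T}U_i$ depends only on $|T|$. Call it $\chi(|T|)$. The dimension of a sum of subspaces is submodular, so $\chi$ is concave. We have $\chi(0)=0$, and Steps 1 and 2 give $\chi(\ell)=N-rn+\ell\ge\ell$. Hence $\chi(j)\ge j$ for all $j\le\ell$.

By Theorem~\ref{thm:Rado}, there are linearly independent $u_i\in U_i$. Independence is an open condition, so we may assume that $u_i$ is the image of $g_i(v_i^3/3+\tau_iv_iw_i)$ for some $\tau_i\in\bC$. Adding these $\ell$ vectors to $V^-$ gives a space of dimension $rn$. By Lemma~\ref{lem:coll}, it is a limit of sums of $a+4\ell=r$ spaces $gL$. Lemma~\ref{lem:deg} gives $r^*\ge r$, and Lemma~\ref{lem:upper} gives equality.
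\end{proof}

\section{The Largest Number of Components}\label{sc:main}

We now combine the two ranges. With $\bar r$ as in \eqref{eq:rbar}, put
\[
r_0=\bar r\quad(m\ne4),\qquad r_0=\min\Big\{\bar r,\ \binom{d+1}2+2\Big\}\quad(m=4).
\]

\begin{theorem}\label{thm:main}
Let $m\ge3$, and suppose that one of the following holds:
\begin{itemize}
\item[(a)] $d\ge6$ and $(d+1)(r_0+d+1)\le S$;
\item[(b)] $d\ge2m^2$;
\item[(c)] $N\ge(4d+4)^9$;
\item[(d)] $d=1$.
\end{itemize}
Then $r^*=r_0$. That is, the moments up to order $m$ determine a generic diagonal Gaussian mixture with $r$ components uniquely if $r<r_0$, and up to finitely many choices if $r=r_0$. They leave a continuum of choices if $r>r_0$.

Under (b), we have $r_0=\lfloor D/d\rfloor$ for $m\ne4$ and $r_0=\binom{d+1}2+2$ for $m=4$. Only finitely many pairs $(d,m)$ satisfy neither (b) nor (c).
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:meaning} and~\ref{lem:upper}, it suffices to prove $r^*\ge r_0$. Under (a) this is Theorem~\ref{thm:high}.

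Assume (b). Every monomial in $RQ$ is divisible by some $t_j^2$, so $D/d\le N_{m-2}$. Therefore
\[
(2d+1)\frac Dd\le\frac{(2d+1)m(m-1)}{(d+m)(d+m-1)}N\le\frac{2m(m-1)}{d+m}N\le\Big(1-\frac3{2m+1}\Big)N .
\]
The ratio $N_k/(2k+1)$ increases with $k$, and $d\ge18$. So $3N/(2m+1)\ge3N_3/7\ge(d+1)^2$. We get
\[
N\ge(2d+1)D/d+(d+1)^2,\qquad\text{that is,}\qquad S\ge(d+1)(D/d+d+1).
\]
Thus (a) holds and $\bar r=\lfloor D/d\rfloor$. For $m=4$ we have $D/d=S_2+(d+1)/2$, so $r_0=S_2+1$.

Assume (d). By \cite[Theorem~1]{ARS18}, the moments of orders $1,\ldots,m$ of univariate mixtures with $r$ components fill a set of dimension $\min\{m,3r-1\}$. Hence $r^*=\lfloor(m+1)/3\rfloor=r_0$.

Assume (c) and $d\ge2$. Then $m\ge10$ and $r_0=\bar r$. If $S<(d+1)(\bar r+d+1)$, apply Theorem~\ref{thm:coll}. Otherwise (a) holds, because $d\le5$ would give $S\le32<\bar r$.

Finally, suppose that (b) and (c) both fail. If $m\le9$, then $d<162$. If $m\ge10$, then $\binom{d+10}{10}<(4d+4)^9$, which also bounds $d$. Then $m<N<(4d+4)^9$ bounds $m$.
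\end{proof}

\begin{remark}
We have $S_{m-2}\le D/d\le N_{m-2}$, so $r^*\sim d^{m-2}/(m-2)!$ for fixed $m$. The second term in \eqref{eq:rbar} is the smaller one exactly when $S/N>(d+1)/(2d+1)$. If $m\to\infty$ and $d/m^2\to\lambda\in(0,\infty)$, then
\[
\frac SN\sim\prod_{j=0}^{m-1}\frac{d-j}{d+m-j}\longrightarrow e^{-1/\lambda}.
\]
So the parameter count gives the threshold for $\lambda<1/\ln2$, and the variances give it for $\lambda>1/\ln2$.
\end{remark}

Table~\ref{tab} compares $r^*$ with the largest ranks in \cite{GNY24} for $d=40$. The first three values come from Theorem~\ref{thm:main}(a), and the two intervals come from Theorem~\ref{thm:all}.

\begin{table}[h]
\centering
\begin{tabular}{crr}
\toprule
$m$ & largest $r$ in \cite{GNY24} & $r^*$\\
\midrule
$3$ & $19$ & $41$\\
$4$ & $29$ & $822$\\
$5$ & $171$ & $11541$\\
$6$ & $286$ & between $115558$ and $115639$\\
$7$ & $969$ & between $776357$ and $776438$\\
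\bottomrule
\end{tabular}
\medskip
\caption{The largest number of components for $d=40$.}\label{tab}
\end{table}

\section{Conclusion}

Theorem~\ref{thm:main} gives the exact number of diagonal Gaussian components that moments up to order $m$ can identify, for all but finitely many $(d,m)$. When $d$ is small compared with $m^2$, this number is the parameter count. When $d$ is large, the variances are lost long before the means, and the threshold has order $d^{m-2}$.

Three questions remain. For the finitely many pairs that Theorem~\ref{thm:main} does not cover, we locate $r^*$ only to within $2d+1$. At $r=r^*$, we prove finiteness but do not count the solutions. Finally, we do not know how much of the identifiable range an efficient algorithm can reach.

\end{document}
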